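# The fixed point property in convex multi-objective optimization: a counterexample and a short proof for closed Pareto sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many continuous concave objectives on a compact convex subset of $\mathbb R^m$, one of them strictly quasi-concave. Slavov (2008) states that the feasible domain then retracts onto the Pareto-optimal set, and that this set and the Pareto front have the fixed point property. Both statements are false: we give a counterexample with three objectives on a square. We then prove that a retraction exists exactly when the Pareto-optimal set is closed, using an explicit formula and one limit argument. In that case both sets have the fixed point property. They are homeomorphic whether or not they are closed. Closedness is automatic if at most one objective fails to be strictly quasi-concave.

## 1. Introduction

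The aim of this paper is a short construction of a retraction onto the Pareto-optimal set, valid for every problem in the following class that has such a retraction. We maximize $F=(f_1,\dots,f_n)$, $n\ge2$, over a set $X$, under the hypotheses of Slavov [7]:

**(H)** The set $X\subset\mathbb R^m$ is nonempty, compact and convex. Every $f_i:X\to\mathbb R$ is continuous and concave. One objective $f_\lambda$ is strictly quasi-concave.

Two sets are attached to the problem.

(a) The *Pareto-optimal set* $P=\mathrm{Max}(X,F)$ consists of the points of $X$ that no point of $X$ dominates. Here $y$ *dominates* $x$ if $f_i(y)\ge f_i(x)$ for all $i$, with at least one strict inequality.

(b) The *Pareto front* is $E=\mathrm{Eff}(F(X))=F(P)$.

The main theorem of [7] asserts that, under (H), one obtains a retraction of $X$ onto $P$ by sending $x$ to the maximizer of $\sum_i f_i$ among the points at least as good as $x$ in every objective. **That theorem is false, so it cannot be proved at its stated strength.** In Example 1 below, (H) holds and there is no retraction of $X$ onto $P$ of any kind. We therefore prove a corrected theorem, whose one additional hypothesis is also necessary.

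The topology of Pareto sets has a large literature; see [8] for connectedness and [2], [5] for contractibility. That the efficient set of a convex set need not be closed is a classical observation, usually attributed to Arrow, Barankin and Blackwell [1]. Example 1 shows that one strictly concave objective does not prevent this.

The closest earlier work is that of Peleg [6]. Using the Arrow–Barankin–Blackwell theorem, he proved that the efficient set of a closed convex set in $\mathbb R^n$, if compact, is a retract of a compact convex set. The existence of a retraction for closed $P$ can be deduced from his result, applied to $F(X)-\mathbb R^n_+$, together with Tietze's extension theorem. We do not claim that existence statement as new. What we offer is a direct proof with a formula. It uses no density, separation, extension or maximum theorem, and no continuity of set-valued mappings.

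The formula combines two known ideas. The first is scalarization by a sum of exponentials, equivalent to the smooth Tchebycheff scalarization of Lin et al. [4]. They record the Pareto-optimality of its minimizers and the logarithmic error bound. For polytopes, Kubo, Nakanishi and Ishii [3] prove that its optimal vector is unique and depends continuously on positive weights. The second idea, familiar from extension theory, is to let a smoothing parameter vanish with the distance to a closed set.

Under (H), we shall:

1. disprove Theorems 1 and 3 of [7];
2. construct a retraction of $X$ onto $P$ whenever $P$ is closed;
3. prove that $P$ and $E$ are homeomorphic, and have the fixed point property if $P$ is closed;
4. give additional assumptions under which the formula of [7] is valid.

## 2. General definitions and notions

Inequalities between vectors are componentwise, and $\operatorname{dist}$ is Euclidean distance.

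(a) A function $g$ on $X$ is *strictly quasi-concave* if $g(tx+(1-t)y)>\min(g(x),g(y))$ whenever $x\ne y$ and $0<t<1$. This is the definition used in [7]. Strictly concave functions satisfy it.

(b) A *retraction* of $X$ onto $Y\subset X$ is a continuous map $r:X\to Y$ that fixes each point of $Y$. If one exists, $Y$ is a *retract* of $X$. A retract is closed, because it equals $\{x\in X:r(x)=x\}$.

(c) A space has the *fixed point property* if each of its continuous self-maps fixes a point. This property is invariant under homeomorphisms.

We check continuity by the following test.

**(C)** A map $u$ from a metric space into $X$ is continuous if $x_k\to x$ and $u(x_k)\to y$ together imply $y=u(x)$.

Indeed, at a point of discontinuity $x$ there is a sequence $x_k\to x$ whose images stay away from $u(x)$. Since $X$ is compact, a subsequence of these images converges, and its limit is not $u(x)$.

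## 3. Main result

Hypothesis (H) is in force throughout. Following [7], put

$$f=\sum_{i=1}^n f_i,\qquad \rho(x)=\{y\in X:F(y)\ge F(x)\}.$$

Each $\rho(x)$ is compact and convex and contains $x$. The set $P$ is nonempty, since it contains every maximizer of $f$ on $X$.

We first show that (H) alone is not enough.

**Example 1.** Let $X=[0,1]\times[1,2]$ and

$$F(s,t)=\left(s,\ -\frac{s^2}{t},\ -s^2-t^2\right).$$

The first objective is linear and the third is strictly concave. The second is concave, because the Hessian form of $s^2/t$ is $(u,v)\mapsto 2(tu-sv)^2/t^3\ge0$. So (H) holds.

Let $s>0$ and $(s',t')\in\rho(s,t)$. The first objective gives $s'\ge s$. The second gives $t'\ge t(s'/s)^2\ge t$. The third then forces $(s',t')=(s,t)$. Thus $(s,t)\in P$.

The point $(0,1)$ is the unique maximizer of $f_3$, and it dominates $(0,t)$ for every $t>1$. Hence

$$P=\big((0,1]\times[1,2]\big)\cup\{(0,1)\}.$$

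This set is not closed, so it is not a retract of $X$. This disproves [7, Theorem 1].

Moreover, the continuous map

$$T(s,t)=\left(\frac{s+2-t}{2},\ 2\right)$$

sends $P$ into $(0,1]\times\{2\}\subset P$. Its only fixed point in the plane is $(0,2)\notin P$. This disproves [7, Theorem 3].

The step of [7] that fails here is Lemma 5, the lower semicontinuity of $\rho$. The points $x_k=(1/k,2)$ converge to $(0,2)$, and $(0,1)\in\rho(0,2)$. Yet every $\rho(x_k)=\{x_k\}$ is at distance at least $1$ from $(0,1)$.

Our main theorem shows that failure of closedness is the only obstruction. Fix any $\varepsilon>0$ and put $d(x)=\varepsilon\operatorname{dist}(x,P)$. For $x,y\in X$ with $d(x)>0$, define

$$G(x,y)=\sum_{i=1}^n\exp\frac{f_i(x)-f_i(y)}{d(x)}.$$

**Theorem 1.** *Under (H), $P$ is a retract of $X$ if and only if $P$ is closed. In that case a retraction is given by*

$$r(x)=\begin{cases}x,&x\in P,\\[2pt] \text{the unique minimizer of }G(x,\cdot)\text{ on }X,&x\notin P,\end{cases}$$

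*and it satisfies*

$$f_i(r(x))\ge f_i(x)-d(x)\ln n\qquad(x\in X,\ 1\le i\le n).\tag{1}$$

We need two short lemmas. The first is one direction of [7, Lemma 2], and we include its midpoint proof.

**Lemma 1.** *If $p\in P$, then $\rho(p)=\{p\}$.*

*Proof.* Suppose $y\in\rho(p)$ and $y\ne p$, and let $z=(p+y)/2$. Concavity gives $F(z)\ge F(p)$, and strict quasi-concavity gives $f_\lambda(z)>f_\lambda(p)$. So $z$ dominates $p$, a contradiction. ∎

**Lemma 2.** *Let $c\in\mathbb R^n$ and $\mu>0$, and let $K$ be $X$ or one of the sets $\rho(x)$. Then $\Phi(y)=\sum_i\exp\big((c_i-f_i(y))/\mu\big)$ has exactly one minimizer on $K$, and it lies in $P$.*

*Proof.* A minimizer exists by compactness. It lies in $P$, since a point dominating it would belong to $K$ and have a smaller value of $\Phi$.

If $y\ne y'$ were two minimizers, Lemma 1 would give $F(y)\ne F(y')$. The $f_i$ are concave and the exponential is increasing and strictly convex, so

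$$\Phi\left(\frac{y+y'}2\right)<\frac{\Phi(y)+\Phi(y')}2.$$

This contradicts minimality. ∎

*Proof of Theorem 1.* Every retract is closed. Conversely, let $P$ be closed. Then $d>0$ outside $P$, so by Lemma 2 the map $r:X\to P$ is well defined. It fixes $P$ by definition.

For $x\notin P$ we have $G(x,r(x))\le G(x,x)=n$. Each term of $G(x,r(x))$ is therefore at most $n$, which is (1). For $x\in P$, (1) is trivial.

To apply (C), let $x_k\to x$ and $r(x_k)\to y$.

- If $x\in P$, then $d(x_k)\to0$, so (1) gives $F(y)\ge F(x)$. By Lemma 1, $y=x=r(x)$.
- If $x\notin P$, then $d(x_k)\to d(x)>0$, and $G(x_k,r(x_k))\le G(x_k,r(x))$ for large $k$. In the limit $G(x,y)\le G(x,r(x))$, so $y=r(x)$ by uniqueness.

Hence $r$ is continuous. ∎

The proof of [7, Theorem 2] uses compactness of $P$, which can fail. Its statement is nevertheless true in full.

**Theorem 2.** *Under (H), $F$ restricts to a homeomorphism of $P$ onto $E$.*

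*Proof.* The restriction is continuous and onto, and it is injective by Lemma 1. Let $u:E\to P\subset X$ be its inverse. Suppose $v_k\to v$ in $E$ and $u(v_k)\to y\in X$. Then $F(y)=v=F(u(v))$, so $y=u(v)$ by Lemma 1. By (C), $u$ is continuous. ∎

In particular, the Pareto front of Example 1 also lacks the fixed point property.

**Theorem 3.** *Under (H), if $P$ is closed, then $P$ and $E$ have the fixed point property.*

*Proof.* Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of $\mathbb R^m$ has a fixed point. Given a continuous $T:P\to P$, apply it to $T\circ r:X\to X$. The resulting point $x=T(r(x))$ lies in $P$, so $r(x)=x$ and $T(x)=x$. Theorem 2 transfers the property to $E$. ∎

We now return to the construction of [7], which maximizes over $\rho(x)$. It works under stronger assumptions.

**Theorem 4.** *Assume (H), and suppose that at most one objective fails to be strictly quasi-concave, as is automatic for $n=2$.*

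*(a) There is a retraction $r$ of $X$ onto $P$ with $F(r(x))\ge F(x)$ for all $x$. In particular, $P$ is closed and Theorem 3 applies.*

*(b) Suppose also that $f$ has only one maximizer on each $\rho(x)$, which holds if some objective is strictly concave. Then $r(x)=\operatorname{Argmax}(f,\rho(x))$ is such a retraction.*

*Proof.* Take $g=-\sum_i e^{-f_i}$ in (a) and $g=f$ in (b). By Lemma 2 or by assumption, $g$ has a unique maximizer $r(x)$ on $\rho(x)$. Passing to a dominating point increases $g$, so $r(x)\in P$. By Lemma 1, $r$ fixes $P$.

Let $x_k\to x$ and $r(x_k)\to y$. Then $y\in\rho(x)$, so by (C) and uniqueness it suffices to prove $g(y)\ge g(r(x))$. If $r(x)=x$, this follows from $F(y)\ge F(x)$. Assume $r(x)\ne x$.

Choose $j$ so that $f_i$ is strictly quasi-concave for all $i\ne j$, and let $a$ maximize $f_j$ on $X$. For $s,t\in(0,1)$, put

$$w=(1-t)x+t\,r(x),\qquad z=(1-s)w+sa.$$

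Fix $t$. For $i\ne j$ we have $f_i(w)>f_i(x)$, and hence $f_i(z)>f_i(x)$ for all sufficiently small $s$. Concavity gives $f_j(z)\ge(1-s)f_j(x)+sf_j(a)$. So either $f_j(z)>f_j(x)$ or $f_j(z)=\max_X f_j$.

In both cases $z\in\rho(x_k)$ for large $k$. Thus $g(r(x_k))\ge g(z)$, and in the limit $g(y)\ge g(z)$. Letting $s\to0$ and then $t\to1$ gives $g(y)\ge g(r(x))$. ∎

Example 1 shows that "at most one" cannot be replaced by "at most two". The next example shows that the uniqueness assumption in (b) is not automatic, contrary to [7, Lemma 1].

**Example 2.** Let $X=[-1,1]\times[0,1]$ and $F(s,t)=(s-t^2,\,-s-t^2)$. Both objectives are strictly concave on segments along which $t$ varies. They are affine and nonconstant on all other nondegenerate segments. Hence both are concave and strictly quasi-concave. But $f=-2t^2$, so $\operatorname{Argmax}(f,\rho(0,1))$ is the whole segment $[-1,1]\times\{0\}$.

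Finally, the loss allowed in (1) can be made uniformly small by the choice of $\varepsilon$. Under the hypotheses of Theorem 1 it cannot always be removed, whichever retraction is used.

**Example 3.** Let $X=\{(s,a,b):|s|\le1,\ a,b\ge0,\ a+b\le1\}$. Write $s_\pm=\max(\pm s,0)$, and let

$$F(s,a,b)=\left(s,\ -s,\ a,\ b,\ -\frac{s_+^2}{2-a}-\frac{s_-^2}{2-b},\ -s^2-(1-a)^2-(1-b)^2\right).$$

On $u\ge0$, $v>0$, the function $u^2/v$ is convex and is nondecreasing in $u$. Since $s_\pm$ are convex, the fifth objective is concave. The sixth is strictly concave, so (H) holds.

Every $(s',a',b')\in\rho(s,a,b)$ has $s'=s$, $a'\ge a$ and $b'\ge b$. So all points with $a+b=1$ lie in $P$. If $a+b<1$, we obtain a dominating point by increasing $b$ when $s\ge0$, or $a$ when $s\le0$. Thus $P=\{(s,a,b)\in X:a+b=1\}$, which is closed.

The fifth objective now gives

$$\rho(s,0,0)\cap P=\begin{cases}\{(s,0,1)\},&s>0,\\ \{(s,1,0)\},&s<0.\end{cases}$$

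Hence every map $r:X\to P$ with $F(r(x))\ge F(x)$ for all $x$ is discontinuous at the origin. In particular, assuming that $P$ is closed does not rescue the formula of [7], even when that formula is single-valued.
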